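# Extremal Interference Networks in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wager model a micro-randomized trial on a social network as a Markov chain. A user's next outcome depends on her current outcome, her treatment and the number of her friends who are active. For identical users, the mean-field limit of this chain is the same on all $D$-regular networks. We ask which network is actually best. Suppose that peer influence is reinforcing, and that a user's own last outcome matters at least as much as that of one friend. We prove that disjoint cliques maximize the expected outcome among all networks with degrees at most $D$. This holds for every $D$, at every time and at stationarity, without any weak-dependence assumption. The threshold of one friend cannot be lowered. Under contraction, smoothness and strict versions of the two conditions, a regular network with clustering coefficient $\kappa$ falls short of the cliques by an amount of exact order $(1-\kappa)/D$. It follows that trials in closed groups overstate the long-term total effect of introducing a reinforcing behavior. Under diminishing returns, they understate it.

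## 1 Introduction

A micro-randomized trial (MRT) randomizes each participant many times, for example to decide whether a fitness app should send her a message today (Klasnja et al., 2015). When the app also shows what her friends have done, a message can affect people who never received it. Li and Wager (2022) describe such trials by a Markov chain on an interference network. They approximate its stationary law by independent draws from a mean-field fixed point $P^\star$, and use this approximation to characterize and estimate long-term causal effects.

The fixed point cannot see whether a user's friends know one another. Suppose all users have the same response function and $D$ friends. Then $P^\star$ is the same on a tree-like network, on a lattice and on a collection of closed groups. Yet a platform that assigns exercise partners must choose among these networks. An investigator who runs a trial in closed groups also needs to know in which direction the result will err in an open population. The approximation bound of Li and Wager, which is of order $D^{-1/2}$, gives no sign.

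This paper finds the best and worst networks for the exact chain. Under reinforcing peer influence and habit formation, the long-run mean outcome $V$ satisfies

$$P^\star\le V_{\text{tree}}\le V_G\le V_{\text{clique}}$$

for every $D$-regular network $G$. The last inequality is our main result.

Reinforcement alone does not imply it. Without habit, the best network is the complete bipartite graph, which has no triangles at all. Cliques win once a user's own last outcome counts as much as one friend's, and no smaller fraction of a friend suffices. We also show that, in the smooth and strictly reinforcing case, the clustering coefficient determines $V_{\text{clique}}-V_G$ up to constant factors.

Section 2 gives the model. Section 3 states the extremal results, and Section 4 applies them to the causal estimands. The proofs are in the appendix.

### 1.1 Related work

Centola and Macy (2007) argued that clustering helps behaviors that need social reinforcement. Centola (2010) supported this claim with an online health experiment on networks of equal degree. Later analyses compare particular families of networks, through moment approximations (O'Sullivan et al., 2015) or through spreading times on rewired lattices (Eckles et al., 2024). The latter show that noise can reverse the advantage of clustering for the speed of spread. Our comparison concerns levels, is exact, and covers every network of a given degree.

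The closest exact result on diffusion that we know is due to Fibich and Levin (2023). They give tight bounds over all networks for the Bass model, with a lower bound attained by isolated pairs. In that model adoption is permanent and influence is additive, and the degree is not held fixed. We allow repeated switching and nonlinear responses, and we fix the degree so that only the wiring varies. One-sided mean-field bounds are known for epidemic models (Donnelly, 1993; Cator and Van Mieghem, 2014).

Cliques and complete bipartite graphs are also extremal for several Gibbs measures on regular graphs (Kahn, 2001; Davies et al., 2017; Cohen et al., 2017; Sah et al., 2020). Those proofs use a partition function or the spatial Markov property. The stationary law of an MRT has, in general, neither an explicit form nor that property. To our knowledge, no corresponding theorem was available for this class of chains.

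Our proof combines a classical bound for supermodular functions (Lorentz, 1953; Shapley, 1971) with a cancellation across edges, similar in spirit to the consistency constraints of Davies et al. (2017). The new step is a correction to the clique dynamics that dominates every other network and can be iterated. The covering argument for the tree parallels Ruozzi (2012). The upper bound on the gap uses generator comparison, as in Gast (2017), and a covariance estimate of the type due to Föllmer (1982).

## 2 Problem Setup

Fix $D\ge2$. Let $G$ be a simple undirected graph on $n$ users with degrees at most $D$, and let $\mathcal N_i$ be the set of friends of user $i$. At time $t$, user $i$ has outcome $Y_{it}\in\{0,1\}$, treatment $W_{it}\in\{0,1\}$, and $Z_{it}=\sum_{k\in\mathcal N_i}Y_{kt}$ active friends. To isolate the role of the network, we take the model of Li and Wager with identical users.

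**Assumption 1 (Dynamics).** Treatments are i.i.d. $\operatorname{Ber}(\pi)$. Given the history, the outcomes $Y_{i(t+1)}\sim\operatorname{Ber}(f(Y_{it},W_{it},Z_{it}))$ are independent. The initial outcomes are i.i.d., with a law that does not depend on $G$.

Averaging over the treatment gives the response function

$$g(y,z)=\pi f(y,1,z)+(1-\pi)f(y,0,z),\qquad z\in[0,D].$$

Given $Y_t$, the next outcomes are independent with means $g(Y_{it},Z_{it})$. Write $c(z)=g(1,z)-g(0,z)$.

**Assumption 2 (Reinforcement).** The functions $g(0,\cdot)$ and $g(1,\cdot)$ are nondecreasing and convex, and $c$ is nonnegative and nondecreasing.

**Assumption 3 (Habit).** For $z=0,\dots,D-1$, we have $g(1,z)\ge g(0,z+1)$.

For a running app, Assumption 2 says that one more running friend has a larger effect when other friends ran, or when the user herself ran. Assumption 3 says that having run yesterday is worth at least one running friend. It is mild in the scaling of Li and Wager, where a friend's effect is $O(1/D)$ and the effect of one's own outcome may be of constant order.

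The following conditions of Li and Wager are used only where stated.

**Assumption 4 (Contraction).** Each $f(y,w,\cdot)$ is $L$-Lipschitz, $|f(1,w,z)-f(0,w,z)|\le B$, and $B+LD\le C<1$.

**Assumption 5 (Smoothness).** Each $f(y,w,\cdot)$ is twice differentiable, with $|f''|\le C_2/D^2$.

### 2.1 Causal estimands

Whenever we discuss long-run quantities, we assume either $0<f<1$ or Assumption 4. In both cases the chain converges to a unique stationary law $\mu(\pi)$. Put

$$V_G(\pi)=\frac1n\sum_i\mathbb E_{\mu(\pi)}[Y_i].$$

The *long-term total effect* and the *short-term direct effect* are

$$\tau^G_{\rm LTE}(\pi_1,\pi_2)=V_G(\pi_1)-V_G(\pi_2),\qquad \tau^G_{{\rm SDE},t}=\frac1n\sum_i\{f(Y_{it},1,Z_{it})-f(Y_{it},0,Z_{it})\}.$$

Extend $g$ affinely to $y\in[0,1]$. Under Assumption 4, the mean-field value of $V_G$ on any $D$-regular graph is the unique solution of $P^\star=g(P^\star,DP^\star)$.

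**Example 1 (Social reinforcement).** Let $g(y,z)=\alpha+\gamma y+\beta_1 s+\beta_2s^2+\beta_3ys$, where $s=z/D$. The coefficients are nonnegative and may depend on $\pi$. Assumption 2 holds, and Assumption 3 holds if $\gamma\ge(\beta_1+2\beta_2)/D$.

**Example 2 (Independent transmission).** Let $g(y,z)=1-(1-\alpha)(1-r)^y(1-q)^z$. Assumption 3 holds if $r\ge q$. Here friends have diminishing returns; see Corollary 5.

### 2.2 Notation

We write $K$ for the clique on $D+1$ vertices, $K_{D,D}$ for the complete bipartite graph, and $\mathbb T$ for the infinite $D$-regular tree. A disjoint union of copies of $K$ has the same averages as $K$. We drop $\pi$ when it is fixed.

For $\phi:\{0,1\}\times\{0,\dots,D\}\to\mathbb R$, put

$$\nabla\phi(y,z)=\phi(y,z+1)-\phi(y,z),\qquad \langle\phi\rangle_{G,t}=\frac1n\sum_i\mathbb E\,\phi(Y_{it},Z_{it}),$$

and let $\langle\phi\rangle_G$ be the stationary average. Let $\mathcal C$ be the cone of functions such that $\phi(1,z)\ge\phi(0,z)$ and $\nabla\phi$ is nonnegative and nondecreasing in both arguments. Assumption 2 implies $g\in\mathcal C$. Constants in $O(\cdot)$ depend only on $C$ and $C_2$, except in Section A.3.

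## 3 Extremal networks

### 3.1 The best network

**Theorem 1 (Cliques are optimal).** *Under Assumptions 1–3, for every graph $G$ with degrees at most $D$, every $\phi\in\mathcal C$ and every $t\ge0$,*

$$\langle\phi\rangle_{G,t}\le\langle\phi\rangle_{K,t}.$$

*In particular, taking $\phi(y,z)=y$ gives $V_G\le V_K$.*

The number of active users in a clique is a Markov chain with $D+2$ states. So one small linear system gives the optimum over networks of all sizes. The proof proceeds one period at a time, and therefore also covers a schedule $\pi_t$ for which Assumptions 2 and 3 hold in each period.

To see the idea, let $M_i=Y_i+Z_i$ count the active users in the closed neighborhood of $i$. In a clique, all friends share the same $M_i$. Their responses move together, and convexity rewards this. The difficulty is that each response also depends on the friend's own outcome, so the clique's one-step expectation need not dominate that of $G$. We add a correction that sums to zero on a clique. The corrected function $\phi^+$ dominates one step on every regular graph (Lemma 7) and still belongs to $\mathcal C$ (Lemma 8).

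The habit condition cannot be weakened by any constant factor.

**Proposition 2 (The threshold is one friend).**

1. *Under Assumptions 1 and 2, if $c\equiv0$, then $V_G\le V_{K_{D,D}}$ for every graph with degrees at most $D$.*
2. *For every $0\le\theta<1-1/D$, there is a model satisfying Assumptions 1, 2 and 4 such that $c(z)\ge\theta\,\nabla g(0,z)$ for $z=0,\dots,D-1$, and $V_{K_{D,D}}>V_K$.*

Assumption 3 is the inequality in part 2 with $\theta=1$. Thus 1 is the smallest constant for which Theorem 1 holds at all degrees.

### 3.2 The worst network

The other extreme is easier to find. Start the chain on $\mathbb T$ with all outcomes zero. Under Assumption 2, the mean outcome of a user increases with $t$. Call its limit $V_{\mathbb T}$.

**Proposition 3.** *Under Assumptions 1, 2 and 4,*

$$P^\star\le V_{\mathbb T}=\inf\{V_G:\ G\text{ is finite and $D$-regular}\}.$$

### 3.3 The role of clustering

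For a $D$-regular graph, the clustering coefficient is

$$\kappa(G)=\frac1{nD(D-1)}\sum_i\sum_{k\in\mathcal N_i}|\mathcal N_i\cap\mathcal N_k|.$$

It is the probability that two distinct random friends of a random user are themselves friends. It equals one exactly when $G$ is a disjoint union of cliques.

**Theorem 4 (Size of the gap).** *Let $G$ be $D$-regular, and let Assumption 1 hold.*

1. *Suppose Assumption 2 holds and, for some $\epsilon>0$ and all admissible arguments,*
$$\epsilon\le g\le1-\epsilon,\qquad \nabla g\ge\frac\epsilon D,\qquad \nabla^2g\ge\frac\epsilon{D^2},\qquad g(1,z)-g(0,z+1)\ge\epsilon.$$
*Then*
$$V_K-V_G\ge\frac{\epsilon^4}{4}\cdot\frac{1-\kappa(G)}D.$$
2. *Under Assumptions 4 and 5, with no condition on the shape of $g$, there is a constant $C_1$ depending only on $C$ and $C_2$ such that*
$$|V_K-V_G|\le C_1\frac{1-\kappa(G)}D.$$

For example, $g=0.1+0.2y+0.1(z/D)+0.1(z/D)^2$ meets both sets of conditions for all $D\ge2$, with $\epsilon=0.05$. In such cases the shortfall has exact order $(1-\kappa)/D$, uniformly over graphs. Neither bound has an additive error term. Part 1 therefore shows that unions of cliques are the only regular maximizers, however large $n$ is.

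### 3.4 Diminishing returns

Say that $g$ has *diminishing returns* if $g(0,\cdot)$ and $g(1,\cdot)$ are nondecreasing and concave, and $c$ is nonnegative and nonincreasing.

**Corollary 5.** *Suppose Assumptions 1 and 3 hold and $g$ has diminishing returns. Then $V_K\le V_G$ for every $D$-regular $G$. Under Assumption 4, also $V_G\le V_{\mathbb T}\le P^\star$.*

## 4 Consequences for the causal estimands

An ordering of outcomes gives an ordering of total effects when the untreated baseline does not depend on the network. This happens in two natural cases.

**Corollary 6.** *Suppose Assumptions 1–4 hold at treatment probability $\pi$.*

1. *If $f(0,0,0)=0$, then for every graph with degrees at most $D$,*
$$\tau^G_{\rm LTE}(\pi,0)\le\tau^K_{\rm LTE}(\pi,0).$$
*If instead $f(y,0,z)$ is affine in $(y,z)$, the same holds for every $D$-regular graph. In both cases the difference between the two effects is $V_K(\pi)-V_G(\pi)$.*
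2. *If $f(\cdot,1,\cdot)-f(\cdot,0,\cdot)\in\mathcal C$, then $\mathbb E\,\tau^G_{{\rm SDE},t}\le\mathbb E\,\tau^K_{{\rm SDE},t}$ for all $t$ and all graphs with degrees at most $D$.*

*On regular graphs, the inequality in part 1 is reversed if Assumption 2 is replaced by diminishing returns.*

The condition $f(0,0,0)=0$ describes a new behavior, which nobody starts without a prompt or an active friend. A convenient way to study such a behavior is to form closed groups and give different groups different treatment probabilities, as in the designs of Hudgens and Halloran (2008). Under reinforcement, that trial measures the largest long-term effect attainable with $D$ friends per user. Under diminishing returns, it measures the smallest effect among regular networks. Theorem 4 gives the size of the discrepancy on a regular target network.

Some condition on the baseline is necessary. Suppose $f(1,1,D)=1$ and Assumption 4 holds. Then $V_G(1)=1$ on every $D$-regular graph. By Theorem 1, cliques now *minimize* the remaining gain $\tau_{\rm LTE}(1,\pi)$.

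## 5 Discussion

Networks that the mean-field limit treats as identical have an exact best and worst case. The curvature of the peer response determines the direction of the comparison. Habit determines whether cliques or triangle-free graphs can be best. In the smooth contracting regime the differences are of order $1/D$, so they matter most for small groups. Theorem 1 also holds outside that regime.

Two questions remain open. First, our clique comparison treats identical users. We do not know whether it survives when persistent user types are assigned to vertices at random. Second, S-shaped responses satisfy neither of our shape conditions, and for them we have only part 2 of Theorem 4.

## Appendix A: Proofs

For a function $\psi$ of binary variables, $\tilde\psi$ denotes its multilinear extension. Thus $\tilde\psi(p)$ is the mean of $\psi$ under independent $\operatorname{Ber}(p_j)$ inputs. We write $\mathcal P$ for the transition operator of the outcome chain.

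Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. For friends $i,k$ in a $D$-regular graph, put

$$s_{ik}=|\bar{\mathcal N}_i\,\triangle\,\bar{\mathcal N}_k|=2(D-1-|\mathcal N_i\cap\mathcal N_k|).$$

Then $M_k-M_i$ is a signed sum of $s_{ik}$ outcomes, with equally many of each sign, and it involves neither $Y_i$ nor $Y_k$. Moreover,

$$\frac1n\sum_i\sum_{k\in\mathcal N_i}s_{ik}=2D(D-1)(1-\kappa(G)).\tag{1}$$

### A.1 Some lemmas

We first construct $\phi^+$. Suppose Assumptions 2 and 3 hold, and fix $\phi\in\mathcal C$. For $m=0,\dots,D+1$, set

$$h_0(m)=g(0,\min(m,D)),\qquad h_1(m)=g(1,\max(m-1,0)),$$

and interpolate linearly. User $k$ is active in the next period with probability $h_{Y_k}(M_k)$. Both functions are nondecreasing, and Assumption 3 gives $h_0\le h_1$.

For an integer $0\le m\le D$ and $u\in[0,1]$, put $h_*(m,u)=(1-u)h_0(m)+uh_1(m+1)$. This is nondecreasing in $m$, and

$$\begin{aligned}h_*(m,u)-h_0(m+u)&=u\,\{h_1(m+1)-h_0(m+1)\}\ge0,\\ h_1(m+u)-h_*(m,u)&=(1-u)\{h_1(m)-h_0(m)\}\ge0.\end{aligned}\tag{2}$$

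For independent $\xi_j\sim\operatorname{Ber}(p_j)$, define

$$\begin{aligned}\Psi(p_0;p_1,\dots,p_D)&=\mathbb E\,\phi(\xi_0,\xi_1+\dots+\xi_D),\\ \Lambda(p_0;p_1,\dots,p_{D-1})&=\mathbb E\,\nabla\phi(\xi_0,\xi_1+\dots+\xi_{D-1}),\end{aligned}$$

and let $\Lambda_0(p_1,\dots,p_D)=\partial\Psi/\partial p_0$. For $k\ge1$, the derivative $\partial\Psi/\partial p_k$ is $\Lambda$ evaluated at the remaining arguments. All three functions are symmetric in the arguments other than $p_0$. Since $\phi\in\mathcal C$, both $\Lambda$ and $\Lambda_0$ are nonnegative and nondecreasing in every argument.

Write $p^{(r)}$ for $r$ copies of $p$. For an expression in $h_0,h_1,h_*$, let $[\,\cdot\,]_m$ denote its integral over $u\in[0,1]$, with $h_b=h_b(m+u)$ and $h_*=h_*(m,u)$. For $a,b\in\{0,1\}$, $0\le r\le D-2$ and $0\le z\le D-1$, define

$$\begin{aligned}
\lambda_{ab}(r)&=\big[\Lambda(h_a;h_1^{(r)},h_*,h_0^{(D-2-r)})\big]_{a+b+r},& T_{ab}(r)&=\nabla g(b,a+r)\,\lambda_{ab}(r),\\
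\sigma_a(z)&=\big[\Lambda(h_a;h_1^{(z)},h_0^{(D-1-z)})\big]_{a+z},& S_a(z)&=c(a+z)\,\sigma_a(z),
\end{aligned}$$

$$U_a(z)=\nabla g(a,z)\big[\Lambda_0(h_1^{(z)},h_*,h_0^{(D-1-z)})\big]_{a+z}.$$

Raising any of $a,b,r,z$ by one raises the level $m$, and may turn an $h_0$ into an $h_1$. Hence

$$\lambda,\ \sigma,\ T,\ S,\ U\ \text{ are nonnegative and nondecreasing in every index and argument.}\tag{3}$$

For $0\le r\le D-1$, let $\Phi_{ab}(r)=\sum_{j=0}^{r-1}T_{ab}(j)$ and $\Xi=\Phi_{01}-\Phi_{10}$. The one-step expectation of $\phi$ in a clique is

$$\phi^K(a,z)=\Psi\big(h_a(a+z);\,h_1(a+z)^{(z)},\,h_0(a+z)^{(D-z)}\big).$$

Finally, set

$$\phi^+(1,z)=\phi^K(1,z)+(D-z)\,\Xi(z),\qquad \phi^+(0,z)=\phi^K(0,z)-z\,\Xi(z-1).\tag{4}$$

Here and below, a term with coefficient zero is omitted.

**Lemma 7 (One-step comparison).** *Let $\epsilon_1,\epsilon_2,\epsilon_3\ge0$ be lower bounds for $\nabla g$, $\nabla^2\phi$ and $g(1,z)-g(0,z+1)$, respectively, and put $\zeta=\epsilon_1\epsilon_2\epsilon_3$. Let $y$ be any configuration on a $D$-regular graph, with friend counts $z_i$ and $M_i=y_i+z_i$. Then*

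$$\sum_i\mathbb E\big[\phi(Y_{i(t+1)},Z_{i(t+1)})\mid Y_t=y\big]\le\sum_i\phi^+(y_i,z_i)-\frac\zeta2\sum_i\sum_{k\in\mathcal N_i}(M_k-M_i)^2.$$

*Equality holds on $K$.*

*Proof.* Fix $i$, and write $a=y_i$, $z=z_i$ and $N=M_i$. For $x\in[0,D+1]^{\mathcal N_i}$, let

$$J(x)=\Psi\big(h_a(N);(h_{y_k}(x_k))_{k\in\mathcal N_i}\big).$$

The $i$-th term on the left is $J(M)$, where $M=(M_k)_{k\in\mathcal N_i}$. Also $J(N\mathbf 1)=\phi^K(a,z)$. For noninteger $v$, put

$$w_k(v)=h_{y_k}'(v)\,\Lambda\big(h_a(N);(h_{y_l}(v))_{l\in\mathcal N_i\setminus\{k\}}\big).$$

Differentiate $J$ along the path $v\mapsto(\min(M_k,v))_k$. Since $\Lambda$ is nondecreasing,

$$J(M)-J(0)\le\sum_k\int_0^{M_k}w_k(v)\,dv.\tag{5}$$

This is an equality when $M$ is replaced by $N\mathbf 1$. Subtracting gives

$$J(M)-\phi^K(a,z)\le\sum_k\int_N^{M_k}w_k(v)\,dv.\tag{6}$$

Fix $k$ and write $b=y_k$. Because $i$ and $k$ are friends, both $N$ and $M_k$ lie in $[a+b,\,a+b+D-1]$. So every unit interval $[m,m+1]$ between them has $m=a+b+r$ with $0\le r\le D-2$. Among the last $D-1$ arguments of $\Lambda$ in $w_k$, exactly $z-b=r+N-m$ are of the form $h_1$.

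If $m\ge N$, we obtain the arguments of $\lambda_{ab}(r)$ from those of $w_k$ by three changes. We raise the first argument, replace $m-N$ copies of $h_0$ by $h_1$, and replace one more by $h_*$. If $m<N$, we instead lower the first argument, replace $N-m-1$ copies of $h_1$ by $h_0$, and replace one more by $h_*$.

The derivative of $\Lambda$ in each of its last $D-1$ arguments is at least $\epsilon_2$. Also $h_1-h_0\ge\epsilon_3$, and $h_b'=\nabla g(b,a+r)\ge\epsilon_1$ on the interval. By (2),

$$\int_m^{m+1}w_k\ \begin{cases}\le T_{ab}(r)-\zeta\,(m-N+\tfrac12),& m\ge N,\\[2pt] \ge T_{ab}(r)+\zeta\,(N-m-\tfrac12),& m<N.\end{cases}$$

Summing over the intervals between $N$ and $M_k$ gives, in either case,

$$\int_N^{M_k}w_k\le\Phi_{y_iy_k}(z_k-y_i)-\Phi_{y_iy_k}(z_i-y_k)-\frac\zeta2(M_k-M_i)^2.$$

Insert this in (6) and sum over $i$. The graph is undirected, so we may exchange $i$ and $k$ in the first $\Phi$ term. The $\Phi$ terms then total

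$$\sum_i\sum_{k\in\mathcal N_i}\big\{\Phi_{y_ky_i}(z_i-y_k)-\Phi_{y_iy_k}(z_i-y_k)\big\}.$$

The inner sum is $(D-z_i)\Xi(z_i)$ if $y_i=1$, and $-z_i\Xi(z_i-1)$ if $y_i=0$. These are the corrections in (4). On $K$ all the $M_k$ are equal, so every inequality above is an equality. ∎

**Lemma 8 (The cone is preserved).** *If $\phi\in\mathcal C$, then $\phi^+\in\mathcal C$.*

*Proof.* Integrate the gradient of $\Psi$ along the segment from the arguments of $\phi^K(a,z)$ to those of $\phi^K(a,z+1)$. At level $m=a+z$, this segment consists of the points $(h_a;h_1^{(z)},h_*,h_0^{(D-1-z)})$. Therefore

$$\nabla\phi^K(a,z)=U_a(z)+S_a(z)+z\,T_{a1}(z-1)+(D-1-z)\,T_{a0}(z).$$

The correction in (4) has increment $-\Xi(z)-z\nabla\Xi(z-1)$ when $a=0$. It has increment $-\Xi(z)+(D-1-z)\nabla\Xi(z)$ when $a=1$. Since $\nabla\Xi=T_{01}-T_{10}$, adding the correction transposes the indices of $T$:

$$\nabla\phi^+(a,z)=U_a(z)+S_a(z)+z\,T_{1a}(z-1)+(D-1-z)\,T_{0a}(z)-\Xi(z).\tag{7}$$

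By (3), this is nondecreasing in $a$. Since $\Xi(0)=0$, we also have $\nabla\phi^+(0,0)\ge0$ and

$$\phi^+(1,0)-\phi^+(0,0)=\phi^K(1,0)-\phi^K(0,0)\ge0.$$

It now suffices to prove $\nabla^2\phi^+\ge0$.

Let $0\le z\le D-2$. Take a difference in (7). By (3), we may discard the nonnegative terms $\nabla U_a(z)$, $z\nabla T_{1a}(z-1)$ and $(D-2-z)\nabla T_{0a}(z)$. This leaves

$$\nabla^2\phi^+(a,z)\ge\nabla S_a(z)+T_{1a}(z)-T_{0a}(z)+T_{10}(z)-T_{01}(z).\tag{8}$$

Put $\ell=\lambda_{01}(z)$. From (2) and (3),

$$\sigma_0(z)\le\lambda_{00}(z)\le\ell\le\lambda_{10}(z)\le\lambda_{11}(z),\qquad \ell\le\sigma_0(z+1)\le\sigma_1(z+1).$$

We will also use $\nabla c(z)=\nabla g(1,z)-\nabla g(0,z)$.

For $a=0$, we have $\nabla S_0(z)\ge\ell\,\nabla c(z)$. So the right side of (8) is at least

$$\ell\,\{\nabla c(z)+2\nabla g(0,z+1)-\nabla g(0,z)-\nabla g(1,z)\}=2\ell\,\nabla^2g(0,z)\ge0.$$

For $a=1$, we have $\nabla S_1(z)\ge\sigma_1(z+1)\nabla c(z+1)\ge\ell\,\nabla c(z+1)$. So the right side of (8) is at least

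$$\ell\,\{\nabla c(z+1)+\nabla g(1,z+1)+\nabla g(0,z+1)-2\nabla g(1,z)\}=2\ell\,\nabla^2g(1,z)\ge0.\qquad∎$$

For the next lemma, let $\delta_j(\psi)$ be the largest absolute change in $\psi$ caused by flipping coordinate $j$.

**Lemma 9 (Stationary moments).** *Under Assumptions 1, 4 and 5, the stationary law on a $D$-regular graph satisfies*

$$|\operatorname{Cov}(\psi,\chi)|=O\Big(\delta(\psi)^{\mathsf T}\delta(\chi)+\frac{\|\delta(\psi)\|_1\|\delta(\chi)\|_1}D\Big)\tag{9}$$

*for all functions $\psi,\chi$ of the outcomes. Furthermore, $\max_j|\mathbb EY_j-P^\star|=O(1/D)$.*

*Proof.* Let $A$ be the adjacency matrix and $R=BI+LA$. We have $\mathcal P\psi(y)=\tilde\psi((g(y_j,z_j))_j)$, so $\delta(\mathcal P\psi)\le R\,\delta(\psi)$ entrywise.

Under a product law, revealing the coordinates one at a time gives $|\operatorname{Cov}(\psi,\chi)|\le\delta(\psi)^{\mathsf T}\delta(\chi)$. At stationarity,

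$$\operatorname{Cov}(\psi,\chi)=\mathbb E\operatorname{Cov}\big(\psi(Y_{t+1}),\chi(Y_{t+1})\mid Y_t\big)+\operatorname{Cov}(\mathcal P\psi,\mathcal P\chi).$$

Iterating gives $|\operatorname{Cov}(\psi,\chi)|\le\sum_{s\ge0}\delta(\psi)^{\mathsf T}R^{2s}\delta(\chi)$. The entries of

$$R^s-B^sI=\sum_{u=0}^{s-1}B^u\,LA\,R^{s-1-u}$$

are at most $sLC^{s-1}$, and $L\le1/D$. This proves (9).

By (9), $\operatorname{Var}(Z_j)=O(D)$ and $\operatorname{Cov}(Y_j,c(Z_j))=O(1/D)$. A second-order expansion in $z$ then gives

$$\mathbb EY_j=\mathbb E\,g(Y_j,Z_j)=g(\mathbb EY_j,\mathbb EZ_j)+O(1/D).$$

Subtract $P^\star=g(P^\star,DP^\star)$. The error $e=\max_j|\mathbb EY_j-P^\star|$ satisfies $e\le Ce+O(1/D)$, which proves the second claim. ∎

### A.2 Proof of Theorem 1

First let $G$ be $D$-regular. At $t=0$, the pair $(Y_{i0},Z_{i0})$ has the same law on $G$ and on $K$. Suppose the claim holds at time $t$ for all of $\mathcal C$. Lemmas 7 and 8, with $\zeta=0$, give

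$$\langle\phi\rangle_{G,t+1}\le\langle\phi^+\rangle_{G,t}\le\langle\phi^+\rangle_{K,t}=\langle\phi\rangle_{K,t+1}.$$

If $G$ is not $D$-regular, take two copies and join each vertex of degree below $D$ to its twin. Repeating this produces a $D$-regular graph $G'$, which consists of disjoint copies of $G$ and extra edges. Run the chains with and without the extra edges, using common initial outcomes and common uniform variables. Since $g$ is nondecreasing, every outcome and every friend count is at least as large on $G'$. Hence $\langle\phi\rangle_{G,t}\le\langle\phi\rangle_{G',t}\le\langle\phi\rangle_{K,t}$.

Letting $t\to\infty$ gives the stationary statement. ∎

### A.3 Proof of Proposition 2

*Part 1.* Write $g(y,z)=g(z)$. Let $\phi=\phi(z)$ be nondecreasing and convex, so that $\Psi$ does not depend on $p_0$. The argument for (5), together with the symmetry of $\Psi$, gives

$$\Psi(p_1,\dots,p_D)\le\Psi(0)+\sum_k\int_0^{p_k}\partial_k\Psi(v\mathbf 1)\,dv=\frac1D\sum_k\Psi(p_k\mathbf 1).$$

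The function $\phi^\circ(z)=\Psi(g(z)\mathbf 1)$ is nondecreasing and convex, because the first and second partial derivatives of $\Psi$ are nonnegative. Thus $\langle\phi\rangle_{G,t+1}\le\langle\phi^\circ\rangle_{G,t}$ on every $D$-regular graph. Equality holds on $K_{D,D}$, where all friends of a user have the same friend count. Induct and pass to irregular graphs as in Section A.2, and use $V_G=\langle g\rangle_G$.

*Part 2.* Choose $\theta<\theta'<1-1/D$. For small $q>0$ and $\eta\ge0$, take

$$f(y,w,z)=g(y,z)=q^3+q(\theta'y+z)+\eta\,(z-D+1)_+.$$

Then $0<g<1$, and Assumptions 2 and 4 hold. The required inequality $c\ge\theta\nabla g(0,\cdot)$ holds whenever $\theta(q+\eta)\le\theta'q$. On either $K$ or $K_{D,D}$, stationarity and symmetry give

$$(1-q\theta'-qD)\,V=q^3+\eta\,\mathbb P(Z_i=D).$$

It therefore suffices to make $\mathbb P(Z_i=D)$ strictly larger on $K_{D,D}$ for some small $\eta>0$. Stationary laws are continuous in $\eta$, so it is enough to prove this strict inequality at $\eta=0$.

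Set $\eta=0$, and let $q\to0$ with $D$ fixed. Then $\mathbb EY_j=q^3(1+O(q))$. For $j\ne l$, we have $\mathbb E[Y_jY_l]\le(\max g)\,\mathbb EY_l=O(q^4)$. So each configuration with exactly one active user has probability $q^3(1+O(q))$, and those with more have total probability $O(q^4)$. Therefore

$$\begin{aligned}\mathbb P(Z_i=D)&=q^D\,\mathbb E\prod_{k\in\mathcal N_i}(q^2+\theta'Y_k+Z_k)\\&=q^{D+3}\Big\{\sum_j\prod_{k\in\mathcal N_i}\big(\theta'\mathbf 1\{k=j\}+A_{kj}\big)+O(q)\Big\}.\end{aligned}$$

Here the empty configuration contributes at most $q^{2D}=O(q^4)$ to the expectation. The sum over $j$ equals $D$ on $K_{D,D}$, and $1+D\theta'<D$ on $K$. Fix $q$ small, and then take $\eta>0$ small. ∎

### A.4 Proof of Proposition 3

We may assume $G$ is connected. Let $\rho:\mathbb T\to G$ be a covering map, so that $\rho$ maps the neighbors of each $v$ bijectively onto those of $\rho(v)$. Start the chains $X_t$ on $\mathbb T$ and $Y_t$ on $G$ from zero.

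Let $\mathcal S$ be the class of nondecreasing supermodular functions of finitely many outcomes on $\mathbb T$. Equivalently, $\tilde\psi$ has nonnegative first and second partial derivatives. By Assumption 2, each update probability $F_v(x)=g(x_v,\sum_{w\in\mathcal N_v}x_w)$ belongs to $\mathcal S$. For $\psi\in\mathcal S$, the chain rule shows that $\tilde\psi\circ\tilde F$ has nonnegative first and second partial derivatives. Hence it is convex in each coordinate, and its restriction $\mathcal P\psi$ to binary inputs belongs to $\mathcal S$.

Put $P_0=0$ and $P_{t+1}=g(P_t,DP_t)$. We prove by induction that, for all $\psi\in\mathcal S$,

$$\tilde\psi(P_t\mathbf 1)\le\mathbb E\,\psi(X_t)\le\mathbb E\,\psi(Y_t\circ\rho).\tag{10}$$

Both are equalities at $t=0$. For the first inequality, use the induction hypothesis, Jensen's inequality in each coordinate, and the convexity of $g$ in $z$:

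$$\mathbb E\,\psi(X_{t+1})\ge\widetilde{\mathcal P\psi}(P_t\mathbf 1)\ge\tilde\psi(\tilde F(P_t\mathbf 1))\ge\tilde\psi(P_{t+1}\mathbf 1).$$

For the second, the induction hypothesis gives $\mathbb E\,\psi(X_{t+1})\le\mathbb E\,\mathcal P\psi(Y_t\circ\rho)$. Given $Y_t$, the right side updates all vertices of a fiber $\rho^{-1}(i)$ independently, with the same probability $g(Y_{it},Z_{it})$. Any supermodular $\chi$ on $\{0,1\}^m$ satisfies

$$\chi(x)\le\chi(0)+\sum_jx_j\big\{\chi(1^{(j)},0^{(m-j)})-\chi(1^{(j-1)},0^{(m-j+1)})\big\}.$$

Taking expectations shows that replacing equally distributed Bernoulli variables by one common variable cannot lower the mean of $\chi$. Doing this one fiber at a time yields $\mathbb E\,\psi(Y_{t+1}\circ\rho)$. This proves (10). Taking $\psi(x)=x_v$ and $t\to\infty$ gives $P^\star\le V_{\mathbb T}\le V_G$.

Under Assumption 4, coupling with common uniform variables shows that each mean outcome at time $t$ is within $C^t$ of its limit, on any graph. If $G$ has girth above $2t+1$, its time-$t$ means equal those on $\mathbb T$. Since $D$-regular graphs of arbitrarily large girth exist, $\inf_GV_G=V_{\mathbb T}$. ∎

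### A.5 Proof of Theorem 4

All expectations in this proof are stationary.

*Part 1.* Apply Lemma 7 with $\phi=g$ and $\zeta=\epsilon^3/D^3$. We have $V_G=\langle g\rangle_G$. By Lemma 8 and Theorem 1, $\langle g^+\rangle_G\le\langle g^+\rangle_K=V_K$. Thus

$$V_K-V_G\ge\frac{\epsilon^3}{2D^3}\cdot\frac1n\sum_i\sum_{k\in\mathcal N_i}\mathbb E(M_k-M_i)^2.$$

Given the previous state, the outcomes are independent, with variances at least $\epsilon(1-\epsilon)\ge\epsilon/2$. So $\mathbb E(M_k-M_i)^2\ge\epsilon s_{ik}/2$. By (1),

$$V_K-V_G\ge\frac{\epsilon^4(D-1)}{2D^2}(1-\kappa(G))\ge\frac{\epsilon^4(1-\kappa(G))}{4D}.$$

*Part 2.* We take three steps.

*Step 1: the Poisson equation on the clique.* Let $\mathcal P_K$ be the transition operator of the number of active users on $K$. For a function $\psi$ of this number, put $\ell_r(\psi)=\max|\nabla^r\psi|$. View $\psi$ also as a symmetric function of $D+1$ binary variables. The first and second partial derivatives of $\tilde\psi$ are bounded by $\ell_1(\psi)$ and $\ell_2(\psi)$, respectively.

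On binary inputs $\mathcal P_K\psi=\tilde\psi\circ F$, where now $F_j(y)=g(y_j,\sum_{l\ne j}y_l)$. On $[0,1]^{D+1}$,

$$\sum_j|\partial_kF_j|\le C,\qquad \sum_j|\partial_k\partial_lF_j|\le4L+C_2/D\quad(k\ne l).$$

The chain rule gives

$$\ell_1(\mathcal P_K\psi)\le C\ell_1(\psi),\qquad \ell_2(\mathcal P_K\psi)\le C^2\ell_2(\psi)+\frac{4+C_2}D\,\ell_1(\psi).$$

Take $\psi(N)=N/(D+1)$ and $H=\sum_{t\ge0}(\mathcal P_K^t\psi-V_K)$. The series converges geometrically, and

$$H-\mathcal P_KH=\psi-V_K,\qquad \ell_1(H)=O(D^{-1}),\qquad \ell_2(H)=O(D^{-2}).$$

*Step 2: expansion on $G$.* For $k\in\bar{\mathcal N}_i$, put $p_k=g(Y_k,M_k-Y_k)$ and $p^i_k=g(Y_k,M_i-Y_k)$. Regularity gives $V_G=n^{-1}\sum_i\mathbb E\,\psi(M_i)$. By the Poisson equation and stationarity,

$$V_G-V_K=\frac1n\sum_i\mathbb E\Big[\tilde H\big((p_k)_{k\in\bar{\mathcal N}_i}\big)-\tilde H(p^i)\Big].$$

Let $\Gamma_{ik}=\partial_k\tilde H(p^i)\,g'(Y_k,M_i-Y_k)$. Expand $\tilde H$ and $g$ to first order, and bound the remainder for $\tilde H$ by the Cauchy–Schwarz inequality. This gives

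$$V_G-V_K=\frac1n\sum_i\sum_{k\in\mathcal N_i}\Big\{\mathbb E[\Gamma_{ik}(M_k-M_i)]+O(D^{-3})\,\mathbb E(M_k-M_i)^2\Big\}.\tag{11}$$

*Step 3: bounding each edge.* Since $s_{ik}\le2D$, Lemma 9 gives

$$|\mathbb E(M_k-M_i)|=O(s_{ik}/D),\qquad \mathbb E(M_k-M_i)^2=O(s_{ik}).$$

The variable $\Gamma_{ik}$ is $O(D^{-2})$ and depends only on outcomes in $\bar{\mathcal N}_i$. Flipping any outcome other than $Y_k$ changes it by $O(D^{-3})$. Hence $\|\delta(\Gamma_{ik})\|_1=O(D^{-2})$. Because $M_k-M_i$ does not involve $Y_k$, (9) yields

$$\operatorname{Cov}(\Gamma_{ik},M_k-M_i)=O(s_{ik}/D^3).$$

Each summand in (11) is therefore $O(s_{ik}/D^3)$, and (1) completes the proof. ∎

### A.6 Proof of Corollaries 5 and 6

On a $D$-regular graph, the complemented outcomes $1-Y_{it}$ follow the same model with response $1-g(1-y,D-z)$. This response satisfies Assumption 2 when $g$ has diminishing returns. Assumptions 3 and 4 are unchanged by the transformation. Under Assumption 4, the limit on $\mathbb T$ does not depend on the initial state. Corollary 5 now follows from Theorem 1 and Proposition 3.

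For Corollary 6, suppose first that $f(0,0,0)=0$. The zero configuration is then absorbing at $\pi=0$, so uniqueness of the stationary law gives $V_G(0)=0$. If instead $f(y,0,z)=\alpha+\gamma y+\beta z$, stationarity gives $V_G(0)=\alpha/(1-\gamma-\beta D)$ on every $D$-regular graph. In both cases the baseline does not depend on $G$. Part 1 and its reversal follow from Theorem 1 and Corollary 5. Part 2 is Theorem 1 with $\phi=f(\cdot,1,\cdot)-f(\cdot,0,\cdot)$. ∎
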